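# ZigZag in a ball: A short proof of the empirical Rademacher regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Foster, Rakhlin, and Sridharan (2017): for linear prediction in a UMD Banach space, online regret can be bounded by the *empirical Rademacher complexity* of the observed sequence. The original argument combines the minimax theorem, two extrapolation theorems for martingale transforms, and a concentration inequality. Ours starts from the definition of the UMD property and uses none of these tools. We take a zig-zag concave function whose second argument is confined to a ball, predict with its slope, and enlarge the ball when the data leave it. The analysis reduces to one inequality for a concave function of a real variable.

The proof also strengthens the statement. The strategy is deterministic and independent of the horizon, the additive logarithmic term disappears, and regret is at most $64\,\mathbf C_p$ times the empirical Rademacher complexity, where $\mathbf C_p$ is the UMD constant for any $p\in[1,\infty)$.

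## 1 Introduction

In *online supervised learning*, examples $(x_1,y_1),\ldots,(x_n,y_n)$ arrive one at a time, and the learner commits to a prediction $\hat y_t$ after seeing $x_t$ but before seeing $y_t$. Given a loss $\ell$ and a class of predictors $\mathcal F$, the learner tries to keep small the *regret*

$$
\mathbf{Reg}_n=\sum_{t=1}^n\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(x_t),y_t).\tag{1}
$$

We take instances in a Banach space $(\mathfrak B,\|\cdot\|)$ and the linear class $\mathcal F=\{x\mapsto\langle w,x\rangle:\|w\|_\star\le1\}$. Its *empirical Rademacher complexity* is

$$
\widehat{\mathbf{Rad}}_{\mathcal F}(x_{1:n})=\mathbb E_\epsilon\Big\|\sum_{t=1}^n\epsilon_tx_t\Big\|,\tag{2}
$$

where $\epsilon$ is uniform on $\{\pm1\}^n$.

This quantity is the standard data-dependent measure of difficulty for i.i.d. samples. The main theorem of Foster et al. (2017, Theorem 3) says that it also controls regret on adversarial sequences, provided $\mathfrak B$ has the *unconditional martingale difference* (UMD) property. The difficulty is a mismatch of moments. The UMD property compares $p$th moments of martingales, while the regret bound calls for a comparison of first moments. The original proof closes this gap by quoting extrapolation theorems from martingale theory.

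We consider the following question:

- **Can the regret bound be obtained directly from the definition of UMD, with no loss in the dependence on the UMD constant?**

The answer is yes. For *bounded* martingales, the UMD property gives a first-moment estimate immediately. The Bellman function of this estimate, which goes back to Burkholder and Lee (see Lee, 1993), is defined over a ball and differs from the norm by at most a multiple of the radius. Concavity then forces its slopes to be bounded. As a result, a step that leaves the ball, however long, costs at most a multiple of the next radius, and these costs form a geometric sum.

Section 3 develops this idea and Section 4 states the theorem. Complete proofs are in Appendix A.

## 2 Background

Throughout, $\mathfrak B\neq\{0\}$ is a real Banach space. The loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ is convex and $1$-Lipschitz in its first argument. We fix a subgradient $\ell'$ in that argument and write $\ell'_t=\ell'(\hat y_t,y_t)\in[-1,1]$. No bound on $\|x_t\|$ is assumed.

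> **Protocol 1.** For $t=1,2,\ldots$
> - Nature reveals $x_t\in\mathfrak B$.
> - The learner predicts $\hat y_t\in\mathbb R$.
> - Nature reveals $y_t\in\mathcal Y$, and the learner pays $\ell(\hat y_t,y_t)$.

**Definitions.** A sequence $d=(d_1,\ldots,d_m)$ of $\mathfrak B$-valued random variables is a *martingale difference sequence* if $\mathbb E[d_j\mid d_1,\ldots,d_{j-1}]=0$ for all $j\ge 1$. It is *simple* if it takes finitely many values. We use the same definition of UMD as Foster et al. (2017), but need it only for simple sequences.

**Definition 1.** For $1<p<\infty$, the space $\mathfrak B$ is $\mathrm{UMD}_p$ with constant $\mathbf C_p$ if

$$
\mathbb E\Big\|\sum_{j=1}^m\sigma_jd_j\Big\|^p\le \mathbf C_p^p\,\mathbb E\Big\|\sum_{j=1}^md_j\Big\|^p\tag{3}
$$

for all martingale difference sequences $d$ and all deterministic signs $\sigma\in\{\pm1\}^m$. It is $\mathrm{UMD}_1$ with constant $\mathbf C_1$ if, for all such $d$ and $\sigma$,

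$$
\mathbb E\max_{k\le m}\Big\|\sum_{j=1}^k\sigma_jd_j\Big\|\le \mathbf C_1\,\mathbb E\max_{k\le m}\Big\|\sum_{j=1}^kd_j\Big\|.\tag{4}
$$

From now on, $\mathfrak B$ is $\mathrm{UMD}_p$ for some $p\in[1,\infty)$, and $C=\mathbf C_p$. The exponent enters only through the following consequence of Jensen's inequality.

**Lemma 1.** *We have $C\ge1$. For every simple martingale difference sequence $d$ and all deterministic signs $\sigma$,*

$$
\Big\|\sum_j\sigma_jd_j\Big\|\le M\ \text{ almost surely}\quad\Longrightarrow\quad\mathbb E\Big\|\sum_jd_j\Big\|\le CM.\tag{5}
$$

## 3 Deriving the strategy: Zig-zag concavity in a ball

Convexity gives $\ell(\hat y_t,y_t)-\ell(\langle w,x_t\rangle,y_t)\le\ell'_t\,(\hat y_t-\langle w,x_t\rangle)$. Summing over $t$ and maximizing over $\|w\|_\star\le1$ yields

$$
\mathbf{Reg}_n\le\sum_{t=1}^n\hat y_t\ell'_t+\Big\|\sum_{t=1}^n\ell'_tx_t\Big\|.\tag{6}
$$

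The predictions must therefore offset the growth of $u=\sum_t\ell'_tx_t$, up to an allowance set by the signed sum $v=\sum_t\epsilon_t\ell'_tx_t$. Our potential measures how large $u$ can become, on average, if $v$ has to remain in a ball.

**Definition 2.** Let $r\ge0$ and $\|v\|\le2r$. A pair $(d,\sigma)$, consisting of a simple martingale difference sequence of any finite length and deterministic signs, is *feasible for $(v,r)$* if $\|v+\sum_j\sigma_jd_j\|\le2r$ almost surely. For $u\in\mathfrak B$, set

$$
\mathbf U_r(u,v)=\sup\Big\{\mathbb E\Big\|u+\sum_jd_j\Big\|\;:\;(d,\sigma)\text{ is feasible for }(v,r)\Big\}.\tag{7}
$$

**Proposition 1.** *Let $u,v\in\mathfrak B$ with $\|v\|\le2r$.*

1. *The potential is close to the norm:*
$$
\|u\|\le\mathbf U_r(u,v)\le\|u\|+C(2r+\|v\|).\tag{8}
$$
2. *The potential is **zig-zag concave**: for all $x\in\mathfrak B$ and $\epsilon\in\{\pm1\}$, the function $a\mapsto\mathbf U_r(u+ax,v+\epsilon ax)$ is concave on the interval $\{a:\|v+\epsilon ax\|\le2r\}$.*

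Any function with these two properties can replace $\mathbf U_r$ below.

**Example 1 (Hilbert space).** The function $(\|u\|^2-\|v\|^2+4r^2)^{1/2}$ has both properties with $C=1$. The expression under the root is affine along each line $(u+ax,v+\epsilon ax)$, and it lies between $\|u\|^2$ and $(\|u\|+2r)^2$.

### 3.1 What happens when a step leaves the ball?

We keep $v$ in the inner half of the domain. Call $(u,v,r)$ a *state* if $\|v\|\le r$. Given a state, an instance $x$, and a sign $\epsilon$, define the *slope* to be the right derivative

$$
s(u,v,r;x,\epsilon)=\frac{d}{da}\,\mathbf U_r(u+ax,v+\epsilon ax)\Big|_{a=0^+}\tag{9}
$$

when $r>0$, and to be $0$ when $r=0$. A *step* with coefficient $a\in\mathbb R$ leads to the new state

$$
u'=u+ax,\qquad v'=v+\epsilon ax,\qquad
r'=\begin{cases}r,&\|v'\|\le r,\\ 2\|v'\|,&\|v'\|>r.\end{cases}\tag{10}
$$

The next inequality is the core of the proof. It applies to steps of every length, with a slope that is chosen before $a$ is known.

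**Proposition 2.** *For every state $(u,v,r)$, every $x\in\mathfrak B$, and every $\epsilon\in\{\pm1\}$, the slope $s=s(u,v,r;x,\epsilon)$ is finite, and for all $a\in\mathbb R$,*

$$
\mathbf U_{r'}(u',v')-\mathbf U_r(u,v)\le as+16C\,(r'-r).\tag{11}
$$

## 4 Algorithm and regret in UMD spaces

The algorithm keeps one state for each sign sequence and averages their slopes.

> **Algorithm 1.** Start from $(u_0,v_0,r_0)=(0,0,0)$. At time $t$:
> 1. Receive $x_t$. For each $\epsilon_{1:t}\in\{\pm1\}^t$, let $s_t(\epsilon_{1:t})=s(u_{t-1},v_{t-1},r_{t-1};x_t,\epsilon_t)$, using the state attached to $\epsilon_{1:t-1}$.
> 2. Predict $\hat y_t=-\mathbb E_\epsilon\, s_t(\epsilon_{1:t})$.
> 3. Receive $y_t$. For each $\epsilon_{1:t}$, obtain $(u_t,v_t,r_t)$ from (10) with $x=x_t$, $\epsilon=\epsilon_t$, and $a=\ell'_t$.

The expectation in step 2 is a finite average. The algorithm is therefore deterministic, and all sign sequences share the same $x_t$ and $\ell'_t$.

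**Theorem 1.** *Let $\mathfrak B$ be $\mathrm{UMD}_p$ with constant $\mathbf C_p$ for some $p\in[1,\infty)$. For every $n$ and every data sequence, possibly chosen adaptively, Algorithm 1 satisfies*

$$
\mathbf{Reg}_n\le32\,\mathbf C_p\;\mathbb E_\epsilon\max_{\tau\le n}\Big\|\sum_{t=1}^\tau\epsilon_t\ell'_tx_t\Big\|\tag{12}
$$

$$
\phantom{\mathbf{Reg}_n}\le64\,\mathbf C_p\;\mathbb E_\epsilon\Big\|\sum_{t=1}^n\epsilon_t\ell'_tx_t\Big\|\tag{13}
$$

$$
\phantom{\mathbf{Reg}_n}\le64\,\mathbf C_p\;\widehat{\mathbf{Rad}}_{\mathcal F}(x_{1:n}).\tag{14}
$$

Theorem 3 of Foster et al. (2017) asserts these three bounds in expectation for a randomized strategy, with $O(\mathbf C_p)$ as the leading factor. Its versions of (13) and (14) have an additional term $O(\mathbf C_p\max_t\|x_t\|\log n)$. Theorem 1 thus implies all of it. Algorithm 1 needs no knowledge of $n$, $p$, $\mathbf C_p$, or the scale of the data.

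**Remark 1 (Bounded predictions).** Foster et al. also assume that each $\ell'(\cdot,y)$ vanishes somewhere in a fixed interval $[-B,B]$, and their minimax strategy predicts in that interval. We do not need this assumption. When it holds, monotonicity of subgradients gives $\ell'(-B,y)\le0\le\ell'(B,y)$. We may then take $\hat y_t$ to be the projection of $-\mathbb E_\epsilon s_t$ onto $[-B,B]$, with $\ell'_t$ evaluated at the projected prediction. This gives $\hat y_t\ell'_t\le-\ell'_t\,\mathbb E_\epsilon s_t$, which is all the proof of Theorem 1 requires.

## 5 Discussion and further directions

We derived the empirical Rademacher regret bound from two properties of a potential: it is close to the norm, and it is concave along zig-zag lines. Apart from Proposition 2, each step of the argument is classical or appears in the work discussed below.

**Related work.** The closest work is Foster et al. (2017). Their proof of the theorem has four components:

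1. A minimax argument, following Foster et al. (2015), reduces the regret bound to a martingale inequality.
2. An extrapolation theorem passes from $\mathrm{UMD}_p$ to $\mathrm{UMD}_2$ (Hytönen et al., 2016).
3. A second theorem passes from $\mathrm{UMD}_2$ to the maximal inequality (4) (Pisier, 2011).
4. A concentration inequality removes the maximum over time (Bartlett et al., 2005).

Here Lemma 1 and Propositions 1 and 2 replace the first three components, including the proofs of the quoted theorems. Lévy's reflection argument replaces the fourth. That last substitution is what removes the logarithm, and it could equally be made in the original proof.

The same paper gives a constructive argument through the ZigZag algorithm (its Theorem 5 and Lemma 2). That argument still invokes both extrapolation theorems, and its leading factor is $\mathbf C_p^2\log^2n$. Foster et al. (2018) place ZigZag in a general framework that converts martingale inequalities into algorithms, with the martingale inequality supplied as an input.

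We take from Foster et al. (2017) the linearization (6), the statistics $(u,v)$, and the idea of predicting with the sign-averaged derivative of a zig-zag concave function. They also use a doubling trick, to tune a learning rate with restarts.

Proposition 1 is not new. Constructing concave functions by splicing martingales is Burkholder's method (Burkholder, 1981, 1986). Up to a linear change of variables, $\mathbf U_r$ is the function behind the characterization of UMD spaces by $\eta$-convexity, studied by Burkholder and Lee (Lee, 1993; Osękowski, 2013). It is also known that estimates for bounded martingales extrapolate to other norms; see, for example, Martínez and Torrea (2004). Charging an unexpectedly large gradient to the growth of a running scale resembles both the decomposition of Davis (1970) and the clipping argument of Cutkosky (2019).

Our contribution is the observation that the bounded-domain function already controls steps of arbitrary length, as in (11), so that no separate extrapolation is needed.

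**Pathwise inequalities.** The proof of Theorem 1 passes through the deterministic inequality (16), which holds for each sign sequence and arbitrary real coefficients. Take the coefficients to be simple martingale differences $\xi_t$, and let $x_t$ be a function of $\xi_{1:t-1}$. The slope terms then have mean zero, which leaves

$$
\mathbb E\Big\|\sum_{t=1}^n\xi_tx_t\Big\|\le32\,\mathbf C_p\,\mathbb E\max_{\tau\le n}\Big\|\sum_{t=1}^\tau\epsilon_t\xi_tx_t\Big\|.
$$

The type of first-moment estimate that the original proof imports is thus a consequence of ours. For the general correspondence between pathwise and martingale inequalities, see Beiglböck and Nutz (2014), Beiglböck and Siorpaes (2015), and Rakhlin and Sridharan (2015).

**Efficiency.** Like the theorem it reproves, Theorem 1 makes no claim about running time. The potential (7) is a supremum over martingales, and Algorithm 1 averages over $2^t$ sign sequences. It therefore does not replace the efficient algorithms that Foster et al. (2017) give for particular norms. Since only the two properties in Proposition 1 matter, it would be useful to find explicit functions with these properties for matrix norms.

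## A Proofs

**Proof of Lemma 1.** Apply Definition 1 to the differences $(\sigma_jd_j)$ with signs $\sigma$, so that the transformed differences are $(d_j)$. For $p>1$, (3) gives

$$
\mathbb E\Big\|\sum_jd_j\Big\|\le\Big(\mathbb E\Big\|\sum_jd_j\Big\|^p\Big)^{1/p}\le CM.
$$

For $p=1$, each partial sum of $\sum_j\sigma_jd_j$ is a conditional expectation of the full sum, so its norm is at most $M$. Then (4) gives (5). Finally, taking a single difference uniform on $\{\pm x\}$ with $\|x\|=1$ shows that $C\ge1$. ∎

### A.1 Proofs from Section 3

**Proof of Proposition 1.** The zero sequence is feasible, which gives the lower bound in (8). Every feasible pair satisfies $\|\sum_j\sigma_jd_j\|\le2r+\|v\|$, so the upper bound follows from Lemma 1 and the triangle inequality.

For concavity, after moving the base point along the line, it suffices to show that

$$
\sum_{i=1}^2\lambda_i\,\mathbf U_r(u+a_ix,v+\epsilon a_ix)\le\mathbf U_r(u,v)
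$$

whenever $a_1,a_2$ lie in the interval, $\lambda$ is a probability vector, and $\lambda_1a_1+\lambda_2a_2=0$.

For $i=1,2$, let $(d^i,\sigma^i)$ be feasible for $(v+\epsilon a_ix,r)$, with length $m_i$. Draw $I\in\{1,2\}$ with law $\lambda$, and take $I,d^1,d^2$ independent. Revealing $I$, then $d^1$, and then $d^2$, one term at a time, shows that

$$
a_Ix,\quad \mathbf 1_{\{I=1\}}d^1_1,\ldots,\mathbf 1_{\{I=1\}}d^1_{m_1},\quad \mathbf 1_{\{I=2\}}d^2_1,\ldots,\mathbf 1_{\{I=2\}}d^2_{m_2}
$$

is a simple martingale difference sequence. Give it the deterministic signs $(\epsilon,\sigma^1,\sigma^2)$. Its signed sum is $\epsilon a_Ix+\sum_j\sigma^I_jd^I_j$, so it is feasible for $(v,r)$. Hence

$$
\sum_{i=1}^2\lambda_i\,\mathbb E\Big\|u+a_ix+\sum_jd^i_j\Big\|\le\mathbf U_r(u,v).
$$

Take the supremum over each of the two pairs. ∎

**Proof of Proposition 2.** Let $G(a)=\mathbf U_r(u+ax,v+\epsilon ax)$ on the interval $J=\{a:\|v+\epsilon ax\|\le2r\}$. We first show that

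$$
G(a)\le G(0)+as\quad\text{for all }a\in J,\qquad\text{and}\qquad|s|\le4C\|x\|.\tag{15}
$$

If $r=0$ or $x=0$, then $s=0$ and $ax=0$ for all $a\in J$, so (15) holds. Otherwise put $h=r/\|x\|>0$. Since $\|v\|\le r$, the interval $J$ contains $[-h,h]$. The function $G$ is finite and concave on $J$, so its right derivative $s$ at $0$ is finite and satisfies the first inequality in (15). Evaluating that inequality at $\pm h$ and using (8) gives

$$
\|u\|-r\le G(\pm h)\le G(0)\pm hs\le\|u\|+3Cr\pm hs.
$$

Thus $|s|\le(1+3C)\|x\|\le4C\|x\|$, which proves (15).

*The step stays in the ball.* If $\|v'\|\le r$, then $r'=r$ and $a\in J$, so (11) is the first inequality in (15).

*The step leaves the ball.* If $\|v'\|>r$, then $r'=2\|v'\|>2r$ and $\|ax\|\le\|v\|+\|v'\|\le r'$. By (8) and the bound on $|s|$,

$$
\begin{aligned}
\mathbf U_{r'}(u',v')-\mathbf U_r(u,v)-as
&\le\big(\|u\|+\|ax\|+3Cr'\big)-\|u\|+4C\|ax\|\\
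&\le8Cr'\\
&\le16C(r'-r).\qquad∎
\end{aligned}
$$

### A.2 Proofs from Section 4

**Proof of Theorem 1.** Fix a play of the game. This fixes $x_{1:n}$ and $\ell'_{1:n}$, neither of which depends on the signs. For each $\epsilon\in\{\pm1\}^n$, the update (10) gives

$$
u_t=\sum_{i=1}^t\ell'_ix_i,\qquad v_t=\sum_{i=1}^t\epsilon_i\ell'_ix_i,\qquad r_n\le2\max_{\tau\le n}\|v_\tau\|.
$$

Sum (11) over the $n$ steps. By (8), $\mathbf U_0(0,0)=0$ and $\|u_n\|\le\mathbf U_{r_n}(u_n,v_n)$. Therefore

$$
\|u_n\|-\sum_{t=1}^n\ell'_t\,s_t(\epsilon_{1:t})\le16Cr_n\le32C\max_{\tau\le n}\|v_\tau\|.\tag{16}
$$

Now average over $\epsilon$. Since $\hat y_t=-\mathbb E_\epsilon s_t$, the left side of (16) becomes the right side of (6). This proves (12).

The other two inequalities are classical, and we include their proofs.

*Lévy's inequality.* Fix $\lambda>0$, and let $T$ be the first time at which $\|v_T\|>\lambda$. Reversing all signs after time $T$ is a bijection of the event $\{T\le n\}$ onto itself, and it replaces $v_n$ by $2v_T-v_n$. These two vectors have average $v_T$, so at least one of them has norm greater than $\lambda$. Hence

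$$
\mathbb P\Big(\max_{\tau\le n}\|v_\tau\|>\lambda\Big)\le2\,\mathbb P(\|v_n\|>\lambda).
$$

Integrating over $\lambda$ gives (13).

*Contraction.* The function $a\mapsto\mathbb E_\epsilon\|\sum_t\epsilon_ta_tx_t\|$ is convex on $[-1,1]^n$. By symmetry of the signs, it equals $\widehat{\mathbf{Rad}}_{\mathcal F}(x_{1:n})$ at every vertex. Its value at $a=\ell'_{1:n}$ is therefore no larger, which gives (14). ∎
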